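\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\T}[1]{\overline{T}_{#1}}
\newcommand{\ifr}[1]{\leq_{#1\text{-IFR}}}
\newcommand{\ifra}[1]{\leq_{#1\text{-IFRA}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Necessary and sufficient conditions for iterated failure rate ordering within generalized Gamma distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $s$-IFR order compares two lifetimes through the convexity of the map that matches their iterated tails. The usual criterion based on densities allows two sign changes and is only sufficient. We prove criteria that allow more sign changes and under which, for $s\geq3$, the order reduces to one moment inequality. We then describe the order, for every integer $s\geq1$, within the generalized Gamma family with positive shape parameters. The conditions are explicit, except in one parameter region, where the order holds exactly beyond a threshold that we bound but do not compute. In particular, every comparison between a Gamma and a Weibull distribution is decided by a formula. Within the generalized Gamma family, the $s$-IFR order also implies the $(s+1)$-IFR order.
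\end{abstract}

\section{Introduction}
Deciding which of two lifetimes ages faster is a basic question in reliability. A classical answer is the convex transform order of van Zwet~\cite{vZ}, who showed that it orders the Gamma distributions by their shape parameter (see Shaked and Shanthikumar~\cite{SS} for a general account). Ageing notions based on repeated integration of the tail were studied by Averous and Meste~\cite{AM} and Fagiuoli and Pellerey~\cite{FP}. Applying the convex and the star transform orders to these iterated tails gives the $s$-IFR and $s$-IFRA orders of Nanda, Hazra, Al-Mutairi and Ghitany~\cite{NHAG}. The iterated tails can rarely be inverted, so concrete comparisons are hard to obtain.

Arab and Oliveira~\cite{AO} proved that the $s$-IFR order holds whenever certain differences of densities, or of tails, change sign at most twice and in a prescribed order. From this they derived orderings within the Gamma family and within the Weibull family. Arab, Hadjikyriakou and Oliveira~\cite{AHO1} showed that nonnegative shifts suffice in this criterion once the $s$-IFRA order is known. They also showed that the order is not hereditary: the $1$-IFR order does not imply the $2$-IFR order. This line of work includes some comparisons of Gamma with Weibull distributions (see the account in~\cite{AHO2}) and, for $s=1$, criteria for non-comparability~\cite{AHO2} and the ordering of Beta distributions~\cite{AOW}. The Gamma and Weibull distributions both belong to the generalized Gamma family of Stacy~\cite{St}. For that family Wilfling~\cite{Wi} characterized the Lorenz order, which is weaker than the $1$-IFRA order. We know of no characterization of the $s$-IFR order for this family, nor for the union of the Gamma and Weibull families.

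We give such a characterization. Let $X$ and $Y$ have densities proportional to $t^{k-1}e^{-t^p}$ and $t^{l-1}e^{-t^q}$, where $k,l,p,q>0$. If $q\leq1$ or $k\leq l$, we prove that, for $s\geq3$,
$$
X\ifr{s}Y\quad\Longleftrightarrow\quad p\geq q\ \text{ and }\
\frac{\dE X^{s-1}\,\dE X^{s-3}}{(\dE X^{s-2})^2}\leq\frac{\dE Y^{s-1}\,\dE Y^{s-3}}{(\dE Y^{s-2})^2}.
$$
For $s=1,2$ the moment inequality is replaced by $k\geq l$. In the remaining region, $q>1$ and $k>l$, the order holds if and only if $p$ is at least a threshold $p_s>q$. We have no closed form for $p_s$, but we bound it explicitly and show that $p_s-q$ is of exact order $1/s$. We also characterize the $s$-IFRA order, and prove that the $s$-IFR order is hereditary, on the whole family.

The proofs combine the sign variation method of~\cite{AO,AHO1} with differentiation of quantiles along a parameter, a device used for the star order by Saunders and Moran~\cite{SM}. The main additional step is a deformation argument which gives convexity even when the relevant function may change sign four times.

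Section~\ref{sec:def} collects the definitions and the integral representations. Section~\ref{sec:ord} proves the general criteria. Section~\ref{sec:app} applies them to the generalized Gamma family and contains the main results, Theorems~\ref{thm:main} and~\ref{thm:her}.

\section{Definitions and basic representations}\label{sec:def}
Throughout, $s\geq1$ is an integer and monotonicity is meant in the weak sense. Every random variable $X$ is positive, has a density $f_X$ that is positive and continuously differentiable on $(0,\infty)$, and satisfies $\dE X^{s-1}<\infty$. Put $I^0\varphi=\varphi$ and
$$
I^j\varphi(x)=\int_x^\infty\frac{(t-x)^{j-1}}{(j-1)!}\,\varphi(t)\,dt,\qquad j\geq1,
$$
so that $(I^j\varphi)'=-I^{j-1}\varphi$. We define the iterated tails by the closed form given in~\cite{AO}.

\begin{definition}
The $s$-iterated tail of $X$ and the reciprocal of its failure rate are
$$
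\T{X,s}(x)=\frac{I^sf_X(x)}{I^sf_X(0)},\qquad m_{X,s}(x)=\frac{I^sf_X(x)}{I^{s-1}f_X(x)}.
$$
We call $X$ $s$-IFR (resp.\ $s$-DFR) if $m_{X,s}$ is decreasing (resp.\ increasing). With $c_s=\T{Y,s}^{\,-1}\circ\T{X,s}$, we write $X\ifr{s}Y$ if $c_s$ is convex, and $X\ifra{s}Y$ if $c_s(x)/x$ is increasing.
\end{definition}

Both relations are transitive and unaffected by rescaling either variable, and the first implies the second. For $v>0$ put
$$
Q_{X,s}(v)=\T{X,s}^{\,-1}(e^{-v}),\qquad K_{X,s}(v)=m_{X,s}'(Q_{X,s}(v)),
$$
and, for $s\geq3$, put
$$
\kappa_s(X)=\frac{\dE X^{s-1}\,\dE X^{s-3}}{(\dE X^{s-2})^2}.
$$

\begin{lemma}\label{lem:K}
We have $X\ifr{s}Y$ if and only if $K_{X,s}\leq K_{Y,s}$. For $s\geq3$, $c_s''(0)$ has the sign of $\kappa_s(Y)-\kappa_s(X)$.
\end{lemma}
\begin{proof}
Since $Q'=m\circ Q$, we have $K=Q''/Q'$. Differentiating $c_s\circ Q_{X,s}=Q_{Y,s}$ gives $(\log(c_s'\circ Q_{X,s}))'=K_{Y,s}-K_{X,s}$. For $s\geq3$ the tails are $C^2$ on $[0,\infty)$ with negative derivative, so this also holds at $0$. Finally, $K_{X,s}(0)=\frac{s-2}{s-1}\kappa_s(X)-1$.
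\end{proof}

We next describe the effect of moving a parameter. Call a pair $(f,w)$ \emph{regular} if the density $f>0$ and the function $w$ are real analytic on $(0,\infty)$, and $f$, $wf$ and $tf'(t)$ are integrable near $0$ and decay faster than every power at infinity. For such a pair, define
$$
\overline w=\frac{I^s(wf)(0)}{I^sf(0)},\qquad h_w=\frac{I^s((w-\overline w)f)}{I^{s-1}f}.
$$
The function $h_w$ is analytic on $(0,\infty)$ and linear in $w$, and $h_w(0)=0$ for $s\geq2$. For $s\geq3$ it is $C^2$ on $[0,\infty)$. When $s=3$ this uses $xf(x)\to0$ as $x\to0$, which holds because $f$ and $(tf)'$ are integrable.

Let $f_\tau$ be a smooth family of densities for which differentiation under the integral sign is allowed, as it is in Section~\ref{sec:app}. Its \emph{score} is $w=\partial_\tau\log f_\tau$, taken up to an additive constant. Then $h_w=-\partial_\tau\T{s}/\partial_x\T{s}$. Differentiating $\T{s}(Q(v))=e^{-v}$ in $\tau$, and then in $v$, gives
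\begin{equation}\label{eq:flow}
\partial_\tau Q=h_w(Q),\qquad \partial_\tau\log Q'=h_w'(Q),\qquad \partial_\tau K=Q'\,h_w''(Q).
\end{equation}
So the family increases in the $s$-IFR order as long as $h_w$ is convex. For $s\geq3$, direct differentiation also gives
\begin{equation}\label{eq:origin}
h_w''(0)=\frac{I^{s-2}f(0)}{I^{s-1}f(0)}\;\partial_\tau\log\kappa_s .
\end{equation}

To compare $h_w$ with straight lines, put $m=I^sf/I^{s-1}f$ and
$$
J\varphi(t)=t^{-s}\int_t^\infty u^{s-1}\varphi(u)\,du,\qquad
\chi_w=\frac{J((w-\overline w)f)}{f},\qquad \omega=-\frac{J(f')}{f}.
$$
Define also $A\chi(x)=x\,I^{s-1}(\chi f)(x)/I^{s-1}f(x)$.

\begin{lemma}\label{lem:rep}
Let $(f,w)$ be regular and $a,b,\mu\in\mathbb R$. For some constant $C$,
\begin{equation}\label{eq:W}
(h_w+\mu m-ax-b)\,I^{s-1}f=I^s(fW),\qquad W=w+C+(at+b)\frac{f'}{f}.
\end{equation}
Moreover,
\begin{equation}\label{eq:A}
h_w-ax-b=A(\chi_w-a-b\omega),\qquad m=A(Jf/f).
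\end{equation}
\end{lemma}
\begin{proof}
Integration by parts gives $I^s(f')=-I^{s-1}f$ and $I^s(tf'+sf)=-xI^{s-1}f$. This proves (\ref{eq:W}), with $C=\mu+as-\overline w$.

Next, $I^s\varphi=xI^{s-1}J\varphi$. This is immediate for $s=1$. For $s\geq2$, write $(t-x)^{s-1}\varphi(t)=-(1-x/t)^{s-1}(t^sJ\varphi)'$ and integrate by parts. The choices $\varphi=(w-\overline w)f$, $-f'$ and $f$ give $h_w=A\chi_w$, $1=A\omega$ and $m=A(Jf/f)$. As $A1=x$, (\ref{eq:A}) follows.
\end{proof}

\section{Iterated failure rate ordering}\label{sec:ord}
A \emph{pattern} is a finite alternating sequence of signs $(\varepsilon_1,\dots,\varepsilon_r)$. A function $\varphi$ \emph{has} this pattern if $\varepsilon_i\varphi(x_i)>0$ for some $x_1<\dots<x_r$; it may have further sign changes. We begin with the variation diminishing property of integration (see Karlin~\cite{Ka}), on which~\cite{AO} also relies.

\begin{lemma}\label{lem:int}
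Let $\varphi$ be continuous on $(x_0,\infty)$, where $x_0\geq-\infty$, and integrable at $+\infty$. If $I^1\varphi$ has the pattern $(\varepsilon_1,\dots,\varepsilon_r)$, so does $\varphi$. If also $I^1\varphi(x_0+)=0$, then $\varphi$ has the pattern $(-\varepsilon_1,\varepsilon_1,\dots,\varepsilon_r)$.
\end{lemma}
\begin{proof}
With $x_{r+1}=\infty$, the integral of $\varphi$ over $(x_i,x_{i+1})$ has sign $\varepsilon_i$ for $1\leq i\leq r$. In the second case, the integral over $(x_0,x_1)$ has sign $-\varepsilon_1$.
\end{proof}

Recall that a continuous function $g$ is convex if and only if no function $g(x)-ax-b$ has the pattern $(-,+,-)$. We will need to keep track of the sign of $b$. Let $b_g(z)=g(z)-zg'(z)$ be the intercept of the tangent at $z$. Call $z$ a \emph{downward inflection} of $g$ if $g''>0$ just to the left of $z$ and $g''<0$ just to its right.

\begin{lemma}\label{lem:geo}
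Let $g$ be $C^2$ on $(0,\infty)$ and $z>0$.
\begin{itemize}
\item[a)] If $g(0+)=0$, $g(x)/x$ is increasing and $g''(z)<0$, then $g(x)-g'(z)x-b$ has the pattern $(+,-,+,-)$ for some $b<0$.
\item[b)] If $z$ is a downward inflection and $b_g(z)>0$, then $g(x)-ax-b$ has the pattern $(+,-,+,-)$ for some $a$ and some $b>0$. If also $g(0+)=0$, it has the pattern $(-,+,-,+,-)$.
\end{itemize}
\end{lemma}
\begin{proof}
a) We have $b_g\leq0$ everywhere and $b_g'(z)=-zg''(z)>0$, so $b_g(z)<0$. Lowering the tangent slightly produces $(-,+,-)$ around $z$, and the difference is positive near $0$.

b) The difference between $g$ and its tangent is positive just to the left of $z$ and negative just to the right. Adding $\epsilon(x-z)$, with $\epsilon>0$ small, produces $(+,-,+,-)$ and keeps the intercept positive. If $g(0+)=0$, the difference is negative near $0$.
\end{proof}

\begin{lemma}\label{lem:zero}
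Let $s\geq3$. Let $H$ be continuous on $(0,\infty)$, with $(1+t^{s-1})H$ integrable, and without the pattern $(+,-,+,-)$. If $V=I^sH$ satisfies $V(0)=V'(0)=0\leq V''(0)$, then $V\geq0$.
\end{lemma}
\begin{proof}
If $V$ takes a negative value, two applications of Lemma~\ref{lem:int} show that $V''=I^{s-2}H$ has the pattern $(-,+,-)$. Then $(+,-,+,-)$ is a pattern of $I^{s-2}H$ if $V''(0)>0$, and of $I^{s-3}H$ if $V''(0)=0$. In both cases it is a pattern of $H$.
\end{proof}

Our first criterion concerns the functions used in~\cite{AO},
$$
H_{a,b}(x)=\frac{f_Y(x)}{\dE Y^{s-1}}-\frac{a^sf_X(ax+b)}{\dE X^{s-1}}.
$$
There, the order is deduced when the pattern $(-,+,-)$ is absent for all $a>0$ and $b\in\mathbb R$. We assume less and obtain an equivalence. The passage through the star order follows~\cite{AHO1}.

\begin{theorem}\label{thm:pair}
Let $s\geq3$, and assume that no $H_{a,b}$ with $a>0$ and $b\geq0$ has the pattern $(+,-,+,-)$. Then $X\ifr{s}Y$ if and only if $\kappa_s(X)\leq\kappa_s(Y)$.
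\end{theorem}
\begin{proof}
Necessity follows from Lemma~\ref{lem:K}. For sufficiency, put $g=-c_s^{-1}$ and $a_0=-g'(0)>0$. Then $g''(0)\geq0$, and
$$
(s-1)!\,I^sH_{a,b}(x)=\T{X,s}(-g(x))-\T{X,s}(ax+b)
$$
has the sign of $g(x)+ax+b$. Lemma~\ref{lem:zero}, applied to $H_{a_0,0}$, gives $g(x)/x\geq-a_0$.

Suppose that $g(x_1)/x_1>-a>g(x_2)/x_2$ for some $x_1<x_2$. Then $0<a<a_0$, so $g(x)+ax$ has the pattern $(-,+,-)$. Since $I^sH_{a,0}(0)=0$, Lemma~\ref{lem:int} gives $H_{a,0}$ the excluded pattern. Hence $g(x)/x$ is increasing. Lemmas~\ref{lem:geo}a) and~\ref{lem:int} now rule out $g''(z)<0$. Thus $g$ is convex, and so is $c_s$.
\end{proof}

\begin{remark}
Suppose $s\geq3$, $X\ifr{s}Y$, $\kappa_s(X)=\kappa_s(Y)$ and $c_s$ is not linear. Then $I^sH_{a_0,0}$ takes a positive value and vanishes at $0$ with its first two derivatives. So $H_{a_0,0}$ has the pattern $(-,+,-,+)$, and the density criterion of~\cite{AO} never applies to such a pair.
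\end{remark}

Along a family of distributions, two further criteria are available. The first holds for every $s$.

\begin{theorem}\label{thm:log}
Let $(f,w)$ be regular.
\begin{itemize}
\item[a)] Suppose that, as functions of $\log t$, $\chi_w$ is increasing and convex and $\omega$ is decreasing and convex. Then $h_w$ is convex.
\item[b)] If $\chi>0$ and $\chi'<0$ on $(0,\infty)$, then $b_{A\chi}>0$ on $(0,\infty)$.
\end{itemize}
\end{theorem}
\begin{proof}
a) The function $\chi_w-a-b\omega$ is increasing if $b\geq0$, and convex in $\log t$ if $b<0$. So it never has the pattern $(-,+,-)$. Now use (\ref{eq:A}) and Lemma~\ref{lem:int}.

b) Put $E_j=I^j(\chi f)/I^jf$, so that $E_0=\chi$. For $j\geq1$, $E_j(x)$ is an average of $E_{j-1}$ over $(x,\infty)$, and $E_j'=(E_j-E_{j-1})I^{j-1}f/I^jf$. By induction $E_j'<0$. Finally, $b_{A\chi}(x)=-x^2E_{s-1}'(x)$.
\end{proof}

The second criterion allows four sign changes when $b>0$ and imposes nothing when $b<0$.

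\begin{theorem}\label{thm:deform}
Let $s\geq3$, let $(f,w_0)$ and $(f,w_1)$ be regular, and write $h_i=h_{w_i}$. Assume the following.
\begin{itemize}
\item[(i)] $h_1$ is convex, $b_{h_0}>0$ on $(0,\infty)$, and $h_0''(0)<0<h_1''(0)$.
\item[(ii)] For all $\gamma\geq0$ and $a,C\in\mathbb R$, the function $w_0+\gamma w_1+C+(at+b)f'/f$ does not have the pattern $(+,-,+,-)$ when $b=0$, nor the pattern $(-,+,-,+,-)$ when $b>0$.
\end{itemize}
Then $g_\gamma=h_0+\gamma h_1$ is convex if and only if $g_\gamma''(0)\geq0$.
\end{theorem}
\begin{proof}
Let $\gamma_*>0$ solve $g_{\gamma_*}''(0)=0$. As $g_\gamma''$ increases with $\gamma$, it suffices to show that $g_{\gamma_*}$ is convex. By (\ref{eq:W}), (ii) and Lemma~\ref{lem:zero}, we have $g_{\gamma_*}(x)\geq g_{\gamma_*}'(0)x$ for all $x\geq0$.

Suppose that $g_{\gamma_*}''(x_1)<0$. The preceding inequality at $x_1$ forces $g_{\gamma_*}''$ to be positive somewhere in $(0,x_1)$. Therefore
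$$
\gamma_0=\inf\{\gamma\geq0:\ g_\gamma''>0\text{ somewhere in }(0,x_1)\}<\gamma_*.
$$
For $\gamma_0<\gamma<\gamma_*$, the analytic function $g_\gamma''$ is positive somewhere in $(0,x_1)$ and negative at $x_1$. So $g_\gamma$ has a downward inflection $z_\gamma\in(0,x_1)$. Since $g_{\gamma_0}''(0)<0$, there is $\delta>0$ such that $z_\gamma\geq\delta$ for $\gamma$ close to $\gamma_0$.

The intercept $b_{g_{\gamma_0}}$ is positive on $[\delta,x_1]$. If $\gamma_0=0$, this is part of (i). If $\gamma_0>0$, then $g_{\gamma_0}''\leq0$ on $[0,x_1]$, strictly so near $0$, and $b_{g_{\gamma_0}}(z)=-\int_0^ztg_{\gamma_0}''(t)\,dt$. By continuity, $b_{g_\gamma}(z_\gamma)>0$ for $\gamma$ close to $\gamma_0$. By Lemma~\ref{lem:geo}b), some $g_\gamma(x)-ax-b$ with $b>0$ has the pattern $(-,+,-,+,-)$. By (\ref{eq:W}) and Lemma~\ref{lem:int}, this contradicts (ii).
\end{proof}

\section{Some applications}\label{sec:app}
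For $k,p>0$, let $G(k,p)$ be the generalized Gamma distribution with density
$$
f(t)=\frac{p}{\Gamma(k/p)}\,t^{k-1}e^{-t^p},\qquad t>0.
$$
We omit the scale parameter, which does not affect the orders. The Gamma and Weibull distributions are $\mathrm{Gam}(\alpha)=G(\alpha,1)$ and $\mathrm{Wei}(\beta)=G(\beta,\beta)$. For $s\geq3$ the moment ratio of $G(k,p)$ is
$$
\kappa_s(k,p)=\frac{\Gamma(\frac{k+s-1}{p})\,\Gamma(\frac{k+s-3}{p})}{\Gamma(\frac{k+s-2}{p})^2}.
$$
From $\frac{d^2}{dr^2}\log\Gamma(r/p)=\int_0^\infty ye^{-ry}(1-e^{-py})^{-1}dy$ we get
\begin{equation}\label{eq:kappa}
\log\kappa_s(k,p)=\int_0^\infty\frac{e^{-(k+s-3)y}\,(1-e^{-y})^2}{y\,(1-e^{-py})}\,dy.
\end{equation}
In particular, both partial derivatives of $\kappa_s$ are negative.

\subsection{Varying the shape parameters}
Increasing $k$ has score $w_0=\log t$, and decreasing $p$ has score $w_1=t^p\log t$. Write $h_i$ and $\chi_i$ for $h_{w_i}$ and $\chi_{w_i}$. After a change of the constant, the function in (\ref{eq:W}) is
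\begin{equation}\label{eq:WG}
W(t)=w(t)+C+b(k-1)t^{-1}-bp\,t^{p-1}-ap\,t^p.
\end{equation}

We use Descartes' rule for real exponents~\cite[Part V]{PS}: every pattern of $\sum c_it^{\lambda_i}$ on $(0,\infty)$, where $\lambda_1<\lambda_2<\cdots$, is a subsequence of the signs of the $c_i$. Having a given pattern is preserved by small perturbations. We may therefore replace $-\log t$ by $(t^{-\epsilon}-1)/\epsilon$ and $t^p\log t$ by $(t^{p+\epsilon}-t^p)/\epsilon$. So the rule still applies with $-\log t$ listed just before $1$ and $t^p\log t$ just after $t^p$, provided the coefficients of $1$ and $t^p$ are allowed arbitrary signs. We denote an arbitrary sign by $*$.

\begin{proposition}\label{prop:dir}
Consider $G(k,p)$, and put $n=k+s-1$.
\begin{itemize}
\item[a)] $b_{h_0}>0$ and $b_m>0$ on $(0,\infty)$.
\item[b)] $h_1$ and $ph_1-nh_0$ are convex.
\item[c)] If $p\leq1$, then $-h_0$ is convex.
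\item[d)] If $s\geq3$ and $h_0''(0)+\gamma h_1''(0)\geq0$, then $h_0+\gamma h_1$ is convex.
\end{itemize}
\end{proposition}
\begin{proof}
We first study $\chi_0$, $\chi_1$ and $\omega$ as functions of $y=\log t$. For $\nu>0$, put $\psi_\nu(y)=\exp(\nu y-e^{py})$ and
$$
M_\nu(y)=\frac{1}{\psi_\nu(y)}\int_y^\infty\psi_\nu(z)\,dz=\int_0^\infty\exp\big(\nu z-e^{py}(e^{pz}-1)\big)\,dz.
$$
Clearly $M_\nu'<0$. The definitions, with an integration by parts for $\omega$, give
$$
\frac{Jf}{f}=M_n,\qquad \omega=e^{-y}\big(1+(s-1)M_{n-1}\big),
$$
where the term with $M_{n-1}$ is absent if $s=1$, and
$$
\chi_w(y)=\frac{1}{\psi_n(y)}\int_y^\infty\big(w(e^z)-\overline w\big)\psi_n(z)\,dz.
$$
We will also use the identity
\begin{equation}\label{eq:line}
(ay+b)\psi_\nu(y)=\int_y^\infty\big[(az+b)(pe^{pz}-\nu)-a\big]\psi_\nu(z)\,dz.
\end{equation}

\emph{The function $\omega$.} Suppose that $M_\nu-ay-b$ has the pattern $(-,+,-)$. As $M_\nu$ decreases, $a<0$, so the difference is positive for large $y$. Its product with $\psi_\nu$ tends to $\int_{\mathbb R}\psi_\nu>0$ as $y\to-\infty$. Hence it has the pattern $(+,-,+,-,+)$. By (\ref{eq:line}) and Lemma~\ref{lem:int}, so does a combination of the four functions $z,1,e^{pz},ze^{pz}$, which Descartes' rule forbids. Thus $M_\nu$ is convex. A product of positive decreasing convex functions is decreasing and convex, so $\omega$ is decreasing and convex.

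\emph{The function $\chi_0$.} By (\ref{eq:line}),
$$
(\chi_0-ay-b)\psi_n=\int_y^\infty\big[(1+an)z+C-bpe^{pz}-apze^{pz}\big]\psi_n(z)\,dz,
$$
and this vanishes at $-\infty$. If the left side had the pattern $(-,+,-)$, the bracket would have the pattern $(+,-,+,-)$. Its coefficient signs are those of $(-(1+an),*,*,-a)$, so we would need $1+an<0<a$, which is impossible. Thus $\chi_0$ is convex. It is positive, because $(z-\overline w_0)\psi_n$ has integral zero and changes sign once, from $-$ to $+$. By l'H\^opital's rule, $\chi_0\to0$ at $+\infty$ and $\chi_0/y\to-1/n$ at $-\infty$. Hence
\begin{equation}\label{eq:slope}
-1/n\leq\chi_0'<0.
\end{equation}
The second limit also shows that $h_0(0+)=0$ when $s=1$.

a) This follows from (\ref{eq:A}) and Theorem~\ref{thm:log}b), applied to $\chi_0$ and $M_n$.

b) Take $a=1$, $b=0$ and $\nu=n$ in (\ref{eq:line}). This shows that $w=pw_1-nw_0$ has $\overline w=1$ and $\chi_w=y$. So $\chi_1=(y+n\chi_0)/p$ is convex, and it is increasing by (\ref{eq:slope}). Theorem~\ref{thm:log}a) applies to both $w_1$ and $pw_1-nw_0$.

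c) By a), $-h_0(x)/x$ is increasing. Suppose $-h_0$ is not convex. By Lemmas~\ref{lem:geo}a) and~\ref{lem:int}, a function (\ref{eq:WG}) with $w=-\log t$ and $b<0$ has the pattern $(+,-,+,-)$. Its coefficient signs are $(*,+,+,*,*)$ if $p<1$, and $(*,+,*,*)$ if $p=1$. Neither sequence contains that pattern.

d) We apply Theorem~\ref{thm:deform}. Condition (i) follows from a), b), (\ref{eq:origin}) and (\ref{eq:kappa}). For (ii), take $w=w_0+\gamma w_1$, with $\gamma\geq0$, in (\ref{eq:WG}). If $b=0$, the signs are those of $(-,*,*,\gamma)$, which excludes $(+,-,+,-)$. If $b>0$, they are those of
$$
(*,-,-,*,*,\gamma),\qquad(*,-,*,*,\gamma),\qquad(*,-,*,-,*,\gamma),
$$
for $p<1$, $p=1$ and $p>1$, respectively. A subsequence $(-,+,-,+,-)$ cannot use the last entry. At most five entries remain, so it would have to use all of them, and the second has the wrong sign.
\end{proof}

\subsection{Comparing two generalized Gamma distributions}
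Consider the condition
\begin{equation}\label{eq:C}
p\geq q\qquad\text{and}\qquad
\begin{cases}
k\geq l,&\text{if }s=1,2,\\
\kappa_s(k,p)\leq\kappa_s(l,q),&\text{if }s\geq3.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $X\sim G(k,p)$ and $Y\sim G(l,q)$, with $k,l,p,q>0$, and let $s\geq1$ be an integer.
\begin{itemize}
\item[a)] $X\ifra{s}Y$ if and only if (\ref{eq:C}) holds.
\item[b)] If $q\leq1$ or $k\leq l$, then $X\ifr{s}Y$ if and only if (\ref{eq:C}) holds.
\item[c)] If $q>1$ and $k>l$, there is a number $p_s=p_s(k,l,q)$, with
$$
q<p_s\leq q\,\frac{k+s-1}{l+s-1},
$$
such that $X\ifr{s}Y$ if and only if $p\geq p_s$.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Necessity of (\ref{eq:C}).} Assume that $c_s(x)/x$ is increasing. Repeated use of l'H\^opital's rule gives, for some $C>0$,
\begin{equation}\label{eq:tail}
\T{X,s}(x)\sim C\,x^{k-1-s(p-1)}e^{-x^p},\qquad x\to\infty,
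\end{equation}
and similarly for $Y$. So $c_s(x)\sim x^{p/q}$, which forces $p\geq q$.

Now let $x\to0$. If $s\geq3$, we must have $c_s''(0)\geq0$, and Lemma~\ref{lem:K} gives the moment inequality. If $s=1$, $c_1(x)$ is asymptotic to a positive multiple of $x^{k/l}$, so $k\geq l$. If $s=2$, then
$$
(1-\T{X,2}(x))\,\dE X=x-(B+o(1))x^{k+1}
$$
with $B>0$, and similarly for $Y$. For $k<l$ this gives $c_2(x)/x=\frac{\dE Y}{\dE X}\big(1-(B+o(1))x^k\big)$, which is not increasing. So again $k\geq l$.

\emph{Sufficiency.} By (\ref{eq:flow}) and Proposition~\ref{prop:dir}, each of the following moves increases $G(k,p)$ in the $s$-IFR order:
\begin{itemize}
\item[(M1)] decreasing $p$, with $k$ fixed;
\item[(M2)] decreasing $p$ and $k$, with $(k+s-1)/p$ fixed;
\item[(M3)] decreasing $k$, with $p\leq1$ fixed;
\item[(M4)] for $s\geq3$, increasing $k$ and decreasing $p$, with $\kappa_s(k,p)$ fixed.
\end{itemize}
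Indeed, the scores are positive multiples of $w_1$, $pw_1-nw_0$, $-w_0$ and $w_0+\gamma w_1$, respectively. In the last case $h_0''(0)+\gamma h_1''(0)=0$, by (\ref{eq:origin}).

Assume (\ref{eq:C}) and $k<l$, so that $s\geq3$. For $k'\in[k,l]$,
$$
\kappa_s(k',q)\geq\kappa_s(l,q)\geq\kappa_s(k,p)\geq\kappa_s(k',p).
$$
So there is a unique $P(k')\in[q,p]$ with $\kappa_s(k',P(k'))=\kappa_s(l,q)$. By the implicit function theorem $P$ is smooth and decreasing, and $P(l)=q$. Moves (M1) and (M4) give
$$
G(k,p)\ifr{s}G(k,P(k))\ifr{s}G(l,q).
$$

Now assume $p\geq q$ and $k\geq l$. By (M1), $G(k,p)\ifr{s}G(k,q)$. If $k=l$ we are done, and if $q\leq1$ we continue with (M3). This proves b). For arbitrary $q$, $\partial_k\log Q=h_0(Q)/Q$ decreases in $v$, by Proposition~\ref{prop:dir}a). Integrating over $[l,k]$ shows that the quotient of the functions $Q$ of $G(l,q)$ and $G(k,q)$ increases in $v$. So $G(k,q)\ifra{s}G(l,q)$, which proves a).

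\emph{The threshold.} Fix $q>1$ and $k>l$. The set of $p>0$ for which $X\ifr{s}Y$ is closed, by Lemma~\ref{lem:K}, and contained in $[q,\infty)$. It contains $q(k+s-1)/(l+s-1)$ by (M2), so by (M1) it is a half-line $[p_s,\infty)$. It remains to exclude $p=q$, for which we use the asymptote argument of~\cite{AHO2}. When $p=q>1$, (\ref{eq:tail}) gives $c_s(x)^p-x^p=O(\log x)$, and so $c_s(x)-x\to0$. A convex function that vanishes at $0$ and tends to $0$ at infinity is identically zero. Convexity of $c_s$ would therefore give $\T{X,s}=\T{Y,s}$, which contradicts $k>l$.
\end{proof}

For $s=1$, part a) is the star order counterpart of the result of Wilfling~\cite{Wi}, and we claim no novelty for that case. Part c) gives $p_s-q\leq q(k-l)/(l+s-1)$. This bound has the correct order in $s$.

\begin{proposition}
For fixed $q>1$ and $k>l$, $\liminf_{s\to\infty}s(p_s-q)>0$.
\end{proposition}
\begin{proof}
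Suppose that $s(p_s-q)\to0$ along a sequence, and take limits along it. Rescale $X\sim G(k,p_s)$ and $Y\sim G(l,q)$ so that their densities are proportional to $t^{k-1}e^{-st^{p_s}/q}$ and $t^{l-1}e^{-st^q/q}$. The quotient of these two expressions tends to $t^{k-l}$, locally uniformly on $(0,\infty)$.

For $x\geq0$, the strictly concave function $\log(t-x)-t^q/q$ is maximal at the solution $\xi=\xi(x)\geq1$ of $\xi-\xi^{1-q}=x$. By Laplace's method, for either density $f$ and $j=1,2$, the probability measure proportional to $(t-x)_+^{s-j}f(t)\,dt$ concentrates at $\xi(x)$ exponentially fast, locally uniformly in $x$. Since $\xi(0)=1$, it follows that
$$
\frac{\T{X,s}(x)}{\T{Y,s}(x)}\to\xi^{k-l},\qquad s\,m_{Y,s}(x)\to\xi-x=\xi^{1-q},
$$
locally uniformly. Now $\int_x^{c_s(x)}dt/m_{Y,s}(t)=\log\big(\T{Y,s}(x)/\T{X,s}(x)\big)$. So, for $x>0$,
$$
s\,(c_s(x)-x)\to-(k-l)\,\xi^{1-q}\log\xi.
$$
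The functions on the left are convex. The limit is negative and tends to $0$ at infinity, so it is not convex, a contradiction.
\end{proof}

\subsection{Heredity of the ordering}
The failure of heredity found in~\cite{AHO1} does not occur within this family.

\begin{theorem}\label{thm:her}
Let $X\sim G(k,p)$ and $Y\sim G(l,q)$. If $X\ifr{s}Y$, then $X\ifr{(s+1)}Y$. When $(k,p)\neq(l,q)$, the relation holds for some $s$ if and only if either $p>q$, or $p=q\leq1$ and $k>l$.
\end{theorem}
\begin{proof}
Suppose first that $k<l$. By Theorem~\ref{thm:main}, the order requires $s\geq3$ and $p>q$. By (\ref{eq:kappa}),
$$
\log\kappa_s(l,q)-\log\kappa_s(k,p)=\int_0^\infty e^{-(s-3)y}D(y)\,dy,
$$
where $D$ is integrable, does not depend on $s$, and has the sign of
$$
e^{-(l-k)y}\,\frac{1-e^{-py}}{1-e^{-qy}}-1.
$$
For $p>q$ this expression decreases strictly from $p/q-1$ to $-1$. Thus $D$ is positive before some $y_0>0$ and negative after it, so the integral is positive for large $s$. As $e^{-y}D\geq e^{-y_0}D$, nonnegativity of the integral passes from $s$ to $s+1$.

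For $k\geq l$, the second assertion follows from Theorem~\ref{thm:main}. So does heredity if $k=l$ or $q\leq1$, since the order is then equivalent to $p\geq q$. It remains to prove heredity when $k>l$ and $p>q>1$. Assume that $c=c_s$ is convex. From here on, $K(v;k,p)$ and the unindexed $m$ and $Q$, as well as $h_0$, refer to the iteration index $s+1$.

\emph{Step 1.} We show that
\begin{equation}\label{eq:right}
K(v;l,q)\geq\inf_{u\geq v}K(u;k,p).
\end{equation}
The argument is the one by which the convex transform order implies the mean residual life orders of Kochar and Wiens~\cite{KW}. We have
$$
\int_{c(x)}^\infty\T{Y,s}(t)\,dt=\int_x^\infty c'(t)\,\T{X,s}(t)\,dt.
$$
The average of $c'$ over $(x,\infty)$, with weight $\T{X,s}$, is at least $c'(x)$ and at least the average over $(0,\infty)$. These two facts give
$$
m_{Y,s+1}(c(x))\geq c'(x)\,m_{X,s+1}(x),\qquad \T{Y,s+1}(c(x))\geq\T{X,s+1}(x).
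$$
Now $c'(x)=m_{Y,s}(c(x))/m_{X,s}(x)$, and $m_{X,s+1}'=m_{X,s+1}/m_{X,s}-1$, with the same identity for $Y$. So the first inequality says that $m_{Y,s+1}'(c(x))\geq m_{X,s+1}'(x)$. If $c(x)=Q_{Y,s+1}(v)$, the second says that $x=Q_{X,s+1}(u)$ for some $u\geq v$. This proves (\ref{eq:right}).

\emph{Step 2.} Apply (\ref{eq:W}) to $G(k,p)$ with $w=0$, $\mu=1$ and $b>0$. As $p>1$, the coefficient signs in (\ref{eq:WG}) are those of $(k-1,*,-,*)$. They exclude $(+,-,+,-)$, and for $k\geq1$ they also exclude $(-,+,-)$. Recall that $b_m>0$.

If $k\geq1$, it follows that $m$ is convex: otherwise a slightly lowered tangent would produce $(-,+,-)$ with $b>0$. Then $K(\cdot\,;k,p)$ is increasing, and (\ref{eq:right}) completes the proof.

If $k<1$, Lemma~\ref{lem:geo}b) shows that the analytic function $m$ has no downward inflection. So $K(\cdot\,;k,p)$ is monotone, or first decreasing and then increasing. Hence $K(v;k,p)$ equals $\inf_{u\geq v}K(u;k,p)$ or $\inf_{u\leq v}K(u;k,p)$. In view of (\ref{eq:right}), it suffices to prove
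\begin{equation}\label{eq:left}
K(v;l,q)\geq\inf_{u\leq v}K(u;k,p).
\end{equation}

\emph{Step 3.} For every generalized Gamma distribution,
\begin{equation}\label{eq:imp}
m''(z)\leq0\quad\Longrightarrow\quad h_0''(z)\leq0.
\end{equation}
Indeed, let $\lambda=b_{h_0}(z)/b_m(z)>0$ and $g=h_0-\lambda m$. The tangent to $g$ at $z$ passes through the origin. If $g''(z)>0$, then $g(x)-ax$ has the pattern $(+,-,+)$ for $a$ slightly larger than $g'(z)$. But the corresponding function (\ref{eq:WG}) has coefficient signs $(-,*,*)$. Hence $h_0''(z)\leq\lambda m''(z)$, which proves (\ref{eq:imp}).

Fix $v>0$ and put $\Phi(k')=\inf_{0<u\leq v}K(u;k',p)$, for $l\leq k'\leq k<1$. If $s\geq2$, this is a minimum over $[0,v]$. If $s=1$, the identity $m_{X,2}'=m_{X,2}/m_{X,1}-1$ and $k<1$ show that $K(u;k',p)\to\infty$ as $u\to0$, uniformly in $k'$. In that case $\Phi$ is a minimum over a fixed interval $[\delta,v]$, not attained at $\delta$.

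In both cases $\Phi$ is Lipschitz. Wherever it is differentiable, its derivative equals $\partial_kK(u;k',p)$ at any minimizer $u$. If $u=0$, this is negative by (\ref{eq:kappa}). If $u>0$, then $\partial_uK\leq0$ there, that is, $m''(Q(u))\leq0$. Then $\partial_kK\leq0$, by (\ref{eq:flow}) and (\ref{eq:imp}). So $\Phi$ is decreasing and, using (M1),
$$
K(v;l,q)\geq K(v;l,p)\geq\Phi(l)\geq\Phi(k).
$$
This is (\ref{eq:left}).
\end{proof}

\subsection{Comparing Gamma and Weibull distributions}
On the union of these two families the classification is fully explicit. Put $\alpha_1(\beta)=\alpha_2(\beta)=\beta$ and, for $s\geq3$,
$$
\alpha_s(\beta)=3-s+\left(\frac{\Gamma(1+\frac{s-1}{\beta})\,\Gamma(1+\frac{s-3}{\beta})}{\Gamma(1+\frac{s-2}{\beta})^2}-1\right)^{-1}.
$$
Part a) below contains the orderings within each family proved in~\cite{AO}.

\begin{corollary}
Let $\alpha,\alpha',\beta>0$ and $s\geq1$.
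\begin{itemize}
\item[a)] Each of $\mathrm{Gam}(\alpha')\ifr{s}\mathrm{Gam}(\alpha)$ and $\mathrm{Wei}(\alpha')\ifr{s}\mathrm{Wei}(\alpha)$ is equivalent to $\alpha'\geq\alpha$.
\item[b)] $\mathrm{Wei}(\beta)\ifr{s}\mathrm{Gam}(\alpha)$ if and only if $\beta\geq1$ and $\alpha\leq\alpha_s(\beta)$.
\item[c)] $\mathrm{Gam}(\alpha)\ifr{s}\mathrm{Wei}(\beta)$ if and only if $\beta\leq1$ and $\alpha\geq\alpha_s(\beta)$.
\end{itemize}
\end{corollary}
\begin{proof}
We have $\kappa_s(\alpha,1)=1+1/(\alpha+s-3)$, and $\kappa_s$ decreases strictly in both variables. So each stated condition is (\ref{eq:C}), and is necessary. Theorem~\ref{thm:main}b) gives sufficiency, except for two Weibull distributions with $\alpha'>\alpha>1$. There Theorem~\ref{thm:main}c) applies, since $\alpha'/\alpha\geq(\alpha'+s-1)/(\alpha+s-1)$.
\end{proof}

For example, $\alpha_3(2)=\pi/(4-\pi)\approx3.66$ and $\alpha_4(2)=8/(3\pi-8)-1\approx4.61$. So $\mathrm{Wei}(2)$ and $\mathrm{Gam}(4)$ are not comparable for $s\leq3$, while, by Theorem~\ref{thm:her}, $\mathrm{Wei}(2)\ifr{s}\mathrm{Gam}(4)$ for every $s\geq4$.

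Finally, comparison with the exponential distribution settles the monotonicity of the iterated failure rates.

\begin{corollary}
For $s=1,2$, $G(k,p)$ is $s$-IFR if and only if $p\geq1$ and $k\geq1$. For $s\geq3$, it is $s$-IFR if and only if $p\geq1$ and $\kappa_s(k,p)\leq\frac{s-1}{s-2}$. In each case, reversing both inequalities characterizes the $s$-DFR property.
\end{corollary}
\begin{proof}
The distribution $G(1,1)$ has $K\equiv0$. By Lemma~\ref{lem:K}, $G(k,p)$ is $s$-IFR exactly when $G(k,p)\ifr{s}G(1,1)$, and $s$-DFR exactly when $G(1,1)\ifr{s}G(k,p)$. Apply parts a) and b) of Theorem~\ref{thm:main}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AHO1} I. Arab, M. Hadjikyriakou and P. E. Oliveira, Failure rate properties of parallel systems, \emph{Adv. Appl. Probab.} 52 (2020), 563--587.
\bibitem{AHO2} I. Arab, M. Hadjikyriakou and P. E. Oliveira, Non-comparability with respect to the convex transform order with applications, \emph{J. Appl. Probab.} 57 (2020), 1339--1348; arXiv:1909.03024.
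\bibitem{AO} I. Arab and P. E. Oliveira, Iterated failure rate monotonicity and ordering relations within Gamma and Weibull distributions, \emph{Probab. Engrg. Inform. Sci.} 33 (2019), 64--80; corrigendum, 32 (2018), 640; arXiv:1703.04419.
\bibitem{AOW} I. Arab, P. E. Oliveira and T. Wiklund, Convex transform order of Beta distributions with some consequences, \emph{Stat. Neerl.} 75 (2021), 238--256.
\bibitem{AM} J. Averous and M. Meste, Tailweight and life distributions, \emph{Statist. Probab. Lett.} 8 (1989), 381--387.
\bibitem{FP} E. Fagiuoli and F. Pellerey, New partial orderings and applications, \emph{Naval Res. Logist.} 40 (1993), 829--842.
\bibitem{Ka} S. Karlin, \emph{Total Positivity}, Vol. I, Stanford University Press, 1968.
\bibitem{KW} S. C. Kochar and D. P. Wiens, Partial orderings of life distributions with respect to their aging properties, \emph{Naval Res. Logist.} 34 (1987), 823--829.
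\bibitem{NHAG} A. K. Nanda, N. K. Hazra, D. K. Al-Mutairi and M. E. Ghitany, On some generalized ageing orderings, \emph{Comm. Statist. Theory Methods} 46 (2017); arXiv:1410.1985.
\bibitem{PS} G. P\'olya and G. Szeg\H{o}, \emph{Problems and Theorems in Analysis II}, Springer, 1976.
\bibitem{SM} I. W. Saunders and P. A. P. Moran, On the quantiles of the gamma and $F$ distributions, \emph{J. Appl. Probab.} 15 (1978), 426--432.
\bibitem{SS} M. Shaked and J. G. Shanthikumar, \emph{Stochastic Orders}, Springer, 2007.
\bibitem{St} E. W. Stacy, A generalization of the gamma distribution, \emph{Ann. Math. Statist.} 33 (1962), 1187--1192.
\bibitem{vZ} W. R. van Zwet, \emph{Convex Transformations of Random Variables}, Mathematisch Centrum, Amsterdam, 1964.
\bibitem{Wi} B. Wilfling, A sufficient condition for Lorenz ordering, \emph{Sankhy\=a Ser. B} 58 (1996), 62--69.
\end{thebibliography}

\end{document}
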